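# Certifying Chain Strength in Sparse Quantum Solvers: A Computational Barrier at the Conductance Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A minor-embedded Ising problem keeps its ground state only if its chains are strong enough, and strong chains compress the energy scale. On random instances of degree $\Delta$, a chain strength near $\sqrt\Delta$ suffices. Yet the rules that come with a guarantee, including the conductance bound of Dinh and Cong, prescribe order $\Delta$ for the usual tree-shaped chains. We show that this gap is computational. Assuming that negatively spiked Wishart detection is hard below its spectral threshold, no efficient certificate improves on the conductance bound by more than a universal constant. This holds for Sherrington–Kirkpatrick instances on every fixed embedding with one coupler per logical edge and at least logarithmic inverse conductance. We also determine what can be certified with weaker chains. For $n$ spins, balanced tree chains and strength $\sqrt n\ll\lambda\ll n$, the best certifiable error in the ground-state energy is $n^2/\lambda$, up to logarithms of the chain length. Finally, for bipartite spin glasses we obtain a barrier at $\Delta^{1-\varepsilon}$ from the hardness of learning with errors.

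## 1. Introduction

Quantum annealers have sparse hardware graphs, so a logical spin of high degree is represented by a ferromagnetic chain of qubits [5]. If the chain strength $\lambda$ is too small, the physical ground state has broken chains. If it is large, the Hamiltonian must be divided by a factor of order $\lambda$ to fit the hardware, and the effective temperature rises by that factor.

Dinh and Cong [8] study this degradation from both sides. Under Gibbs sampling, their star gadget needs $\lambda=\Omega(\sqrt\Delta)$. For ground states, they give a sufficient strength in terms of the inverse conductance $1/\Phi$ of the chains, together with a polynomial-time relaxation. The two scales are far apart. For the Sherrington–Kirkpatrick (SK) model with tree chains on bounded-degree hardware, $1/\Phi$ is of order $n$, whereas $O(\sqrt{n\log n})$ suffices on almost every instance.

A statement about almost every instance gives no guarantee for the instance at hand. We therefore ask: *how small a chain strength can an efficient algorithm certify?* The algorithm may examine the whole Hamiltonian. It must never be wrong, but it needs to give a good answer only on typical inputs.

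Our contributions are as follows.

- **The conductance bound is optimal among efficient certificates**, up to a universal constant, on SK instances and embedding by embedding (Theorem 3.2).
- **Weaker chains admit an approximate certificate.** A spectral algorithm bounds the energy error by $O(n^2\log^2L/\lambda)$ for tree chains with at most $L$ qubits (Theorem 4.1). The rate $n^2/\lambda$ is optimal (Theorem 4.2).
- **A nearly quadratic gap also follows from lattice hardness.** On a random many-hub version of the star, $\Delta^{1-\varepsilon}$ cannot be certified, although $O(\sqrt{\Delta\log\Delta})$ suffices (Theorem 5.1).

The algorithm and the reductions are unconditional. The lower bounds rest on the hypotheses of Section 2.3. Some hypothesis is needed, since the critical strength could be computed efficiently if $\mathsf P=\mathsf{NP}$.

**Related work.** Choi [5] and Fang and Warburton [9] derived sufficient chain strengths by examining one chain at a time. Lobe and Kaibel [13] optimized such conditions in polynomial time for trees. These works leave open whether a global analysis of the instance can do better. Square-root scaling was observed by Venturelli et al. [19] and developed into a tuning heuristic by Raymond et al. [16]. We know of no earlier lower bound for general certificates of chain strength.

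Our SK reductions use the eigenspace planting of Bandeira, Kunisky and Wein [1], who showed that it is conditionally hard to certify the SK energy beyond the spectral bound. Their argument needs only one good planted state. Ours must control the *exact* ground state and correlate it with couplings chosen by a reduction that does not know the planted state. We do this with a skewed spike and a rigidity lemma. Certificates for other features of solution geometry appear in [12].

Our lattice reduction adapts the passage from discrete to continuous learning with errors [4, 11]. It also uses the correlation between periodic labels and halfspaces exploited in [7, 18].

**Organization.** Section 2 gives the model and hypotheses. Section 3 treats exact certificates, Section 4 approximate ones, and Section 5 the lattice barrier. Section 6 concludes. Proofs are in the appendix.

## 2. Preliminaries

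### 2.1 Embedded Spin Glasses

The logical graph has $n$ vertices and maximum degree $\Delta$, and
$$H_p(s)=\sum_{ij\in E}J_{ij}s_is_j .$$
In a *random instance* the $J_{ij}$ are independent $N(0,1)$ variables. The complete graph $K_n$ gives the SK model. "W.h.p." means with probability $1-o(1)$.

An embedding consists of disjoint connected chains $C_i$. Each logical edge $ij$ is carried by one coupler, whose endpoints $p_{ij}\in C_i$ and $p_{ji}\in C_j$ are its *ports*. Ports are counted with multiplicity. The embedding is fixed before $J$ is drawn. Let $N$ be $n$ plus the number of intra-chain edges. We assume $N\le n^{O(1)}$.

Let $k(\sigma)$ count the intra-chain edges broken by a physical configuration $\sigma$. Up to an additive constant,
$$H_e^\lambda(\sigma)=\sum_{ij\in E}J_{ij}\,\sigma(p_{ij})\sigma(p_{ji})+2\lambda k(\sigma).$$
Define the *deficit* and the *critical strength* by
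$$D(J,\lambda)=\min H_p-\min H_e^\lambda\ge0,\qquad \lambda^*(J)=\min\{\lambda\ge0:D(J,\lambda)=0\}.$$
Above $\lambda^*$ every ground state is chain consistent, and below it none is.

A chain is *$\alpha$-balanced* if it is a tree with an edge that has at least $\alpha\Delta$ ports on each side. An embedding is $\alpha$-balanced if all its chains are. Throughout, $\alpha>0$ is fixed.

On hardware of maximum degree $d_0\ge 2$, every embedding of a large clique by trees is $1/d_0$-balanced. To see this, take a port-weighted centroid of the chain and cut off its heaviest branch.

### 2.2 Chain Conductance and Certificates

For $S\subset C_i$, let $\mathrm{Vol}(S)=\sum_{j:p_{ij}\in S}|J_{ij}|$ and $\bar S=C_i\setminus S$. As in [8], put
$$\frac1\Phi=\max_i\ \max_{\emptyset\ne S\subsetneq C_i}\frac{\min\{\mathrm{Vol}(S),\mathrm{Vol}(\bar S)\}}{\mathrm{cut}(S,\bar S)}.$$
Let $\Phi_0$ be the same quantity with every $|J_{ij}|$ replaced by $1$. It depends only on the embedding.

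Flipping the lighter side of a broken chain saves $2\lambda\,\mathrm{cut}(S,\bar S)$ and costs at most twice the volume of that side. Hence
$$\lambda^*(J)\le\frac1\Phi\le\frac12\max_i\sum_j|J_{ij}|. \tag{1}$$
Theorem 5.1 of [8] states $1/(2\Phi)$. The extra factor of two is needed, since their star has $\lambda^*=1/\Phi$.

The following elementary estimates serve as a baseline. The first uses sign symmetry of the disorder, which was applied to broken chains in [14].

**Lemma 2.1 (Typical Instances).** *For a random instance, w.h.p. $\lambda^*\le2\sqrt{\Delta\log N}$. If $1/\Phi_0\ge\log N$, then w.h.p. also $1/\Phi\le3/\Phi_0$.*

A *strength certifier* outputs a number $\mathcal A(J)\ge\lambda^*(J)$ for **every** $J$. A *deficit certifier* outputs $\mathcal A(J,\lambda)\ge D(J,\lambda)$ for every $J$ and $\lambda$.

### 2.3 Hardness Hypotheses

"Efficient" means randomized polynomial time with polynomial advice. Our reductions use advice only to specify the embedding, its cuts and the size parameters. As in [1], we ignore rounding of real numbers. Both hypotheses are meant to hold along every infinite sequence of dimensions.

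Fix $\mu,\delta\in(0,1)$. Let $x\in\{\pm1\}^m$ have independent entries of mean $\mu$, and set
$$v=\frac{x-\mu\mathbf 1}{\sqrt{(1-\mu^2)m}}.$$
We observe $\lceil(1-\delta)m\rceil$ independent samples. Their law is $N(0,I)$ in the *null* case and $N(0,I-(1-\delta^4)vv^\top)$ in the *planted* case. On the event, of probability $o(1)$, that this matrix is not positive definite, use $N(0,I)$.

**Hypothesis W.** *For fixed $\mu,\delta$, no efficient test distinguishes these cases with both error probabilities $o(1)$.*

The entries of $\sqrt m\,v$ are i.i.d., bounded, centered and of unit variance. The spike is below the spectral threshold because $(1-\delta^4)^2<1/(1-\delta)$. Thus W is a case of the hardness predicted in [1, Corollary 3.3], where it is supported by a low-degree lower bound. Sum-of-squares lower bounds are known for the related problem with an unbiased Boolean vector [10]. Such bounds are evidence and do not prove hardness.

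For the second hypothesis, let $q$ be the least prime above $d^4$, and let $x$ be uniform in $\{\pm1\}^d$. A learning with errors (LWE) sample is $(a,\langle a,x\rangle+e\bmod q)$, where $a$ is uniform in $\mathbb Z_q^d$ and $e$ is a discrete Gaussian of width $d$.

**Hypothesis L.** *No efficient test distinguishes polynomially many such samples from uniform ones with constant advantage.*

Binary-secret LWE is as hard as standard LWE in dimension $\Theta(d/\log d)$ [3, 15]. The hardness of the latter follows from the worst-case quantum hardness of approximating lattice problems within polynomial factors [17].

## 3. Intractability of Improving the Conductance Bound

### 3.1 Planting a Biased Ground State

A chain breaks when its neighbors pull its two sides in opposite directions. To arrange this, a reduction needs some knowledge of the ground state, although it cannot know the hidden vector $x$.

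The skewed spike supplies this knowledge. The vector $v$ is centered, but its sign vector $x$ has correlation $\mu$ with the known vector $\mathbf 1$. We plant $v$ near the top eigenspace of the couplings and show that the ground state is much closer to $\pm x$ than this correlation. A gauge transformation then moves $\mathbf 1$ to any direction we choose.

Write $\mathrm{GOE}(m)$ for the Gaussian orthogonal ensemble with off-diagonal variance $1/m$.

**Lemma 3.1 (Rigid Planting).** *Let $\mu>0$ be sufficiently small and put $\rho=\exp(-\mu^{-7/4})$. There are $\delta>0$ and an efficient map from the Wishart samples to a symmetric matrix $W$ with the following properties.*

1. *In the null case, $W\sim\mathrm{GOE}(m)$.*
2. *In the planted case, the law of $(W,x)$ is invariant under permutations of the coordinates. W.h.p., every $s\in\{\pm1\}^m$ at Hamming distance at least $\rho m$ from both $x$ and $-x$ satisfies*
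$$s^\top Ws\le x^\top Wx-\rho m.$$

### 3.2 The Smallest Certifiable Chain Strength

**Theorem 3.2 (Optimality of Conductance).** *Assume W. There is a universal constant $c>0$ with the following property. For every sequence of embeddings of $K_n$ with $1/\Phi_0\ge\log N$, no efficient strength certifier satisfies $\mathcal A(J)\le3c/\Phi_0$ w.h.p. on SK instances. In particular, none satisfies*
$$\mathcal A(J)\le c/\Phi\quad\text{w.h.p.}$$

The chains may have any shape, and the bottleneck may separate only logarithmically many ports.

The parameter-setting methods of [5, 13] have more freedom than a single $\lambda$. Call a rule *safe* if, given $J$, it chooses a strength for each chain edge and biases that sum to zero on each chain, and some ground state is always chain consistent.

**Corollary 3.3 (Cost of a Guarantee).** *Assume W, and consider SK instances on an $\alpha$-balanced embedding. W.h.p. $\lambda^*=O(\sqrt{n\log n})$, and (1) certifies $n/2$. No efficient safe rule keeps all its chain strengths below $c\alpha n$ w.h.p.*

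In the rescaling model of [8], insisting on a guarantee therefore raises the effective temperature by a further factor of at least order $\sqrt{n/\log n}$.

## 4. Certified Energy Error for Weaker Chains

### 4.1 A Spectral Bound on the Deficit

Below the conductance bound, we can still limit the effect of chain breaks. Suppose every chain is a tree with at most $L$ qubits, where $L\ge2$, and put $\ell=\lfloor\log_2L\rfloor$.

> **Algorithm 1: Multiscale spectral certificate**
>
> 1. The level-0 pieces are the chains. From each piece $X$, remove a centroid $c(X)$. The remaining components, each of size at most $|X|/2$, are pieces of the next level.
> 2. For $0\le a\le\ell$, form the $0/1$ incidence matrix $E_a$ between qubits and level-$a$ pieces.
> 3. Form $\hat J$ with $\hat J(p_{ij},p_{ji})=J_{ij}$ for $i<j$, and zeros elsewhere.
> 4. Compute $\Lambda=\max_{a,b}\|E_a^\top\hat JE_b\|$.
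> 5. Output $4\Lambda^2\ell^2n/\lambda$ if $\lambda>4\Lambda\ell^2$, and $+\infty$ otherwise.

**Theorem 4.1 (Spectral Deficit Certificate).** *Algorithm 1 is a deficit certifier. When its output is finite, every physical ground state has at most $16\Lambda^2\ell^2n/\lambda^2$ broken edges. Reading that state at the chain centroids gives a logical energy within the output of the optimum.*

*On random instances, w.h.p. $\Lambda=O(\sqrt\Delta+\sqrt{\log N})$. For the SK model and $\lambda\ge C\ell^2\sqrt n$, with $C$ a universal constant, the output is therefore $O(\ell^2n^2/\lambda)$ w.h.p.*

### 4.2 A Matching Lower Bound

The bias in Lemma 3.1 can be shared among $B$ chains. Breaking all of them gains energy of order $n\sqrt B$ and costs $2\lambda B$. Optimizing $B$ gives the rate of Algorithm 1.

**Theorem 4.2 (Strength–Error Trade-off).** *Assume W. For each $\alpha$ there is $c_\alpha>0$ with the following property. Take any $\alpha$-balanced embeddings of $K_n$ and any $\lambda=\lambda_n\le c_\alpha n$ with $\lambda/\sqrt n\to\infty$. No efficient deficit certifier satisfies*
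$$\mathcal A(J,\lambda)\le c_\alpha n^2/\lambda$$
*w.h.p. on SK instances.*

For chains of bounded length, the certifiable deficit is thus $\Theta(n^2/\lambda)$ throughout this range. For arbitrary balanced trees, the bounds agree within $O(\log^2n)$ once $\lambda\ge C\ell^2\sqrt n$. Meanwhile, the true deficit is w.h.p. zero as soon as $\lambda\ge2\sqrt{n\log N}$.

## 5. A Lattice Barrier for High-degree Spins

The star of [8] has a single hub. Consider instead the complete bipartite graph $K_{d+1,\Delta}$, in which $d+1$ hubs share $\Delta$ leaves. Here a standard cryptographic assumption suffices.

**Theorem 5.1 (Hardness from LWE).** *Assume L. Fix $0<\varepsilon\le1/4$ and let $d=\lceil\Delta^\varepsilon\rceil$. Take any embeddings of $K_{d+1,\Delta}$ in which some hub has an $\alpha$-balanced chain. On random instances, w.h.p. $\lambda^*=O(\sqrt{\Delta\log\Delta})$, but every efficient strength certifier satisfies*
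$$\mathcal A(J)>\Delta^{1-\varepsilon}\quad\text{w.h.p.}$$

The reduction is classical and calls the certifier once. If L holds against quantum algorithms, the theorem therefore covers quantum certifiers too.

## 6. Conclusion

Under Hypothesis W, chain conductance marks the limit of what can be efficiently guaranteed about an embedded SK instance, even when the instance needs far weaker chains. Below that limit, balanced trees still allow a certified energy error of about $n^2/\lambda$. For a fixed embedding, better analysis of the couplings can save only a constant factor. Larger guaranteed savings require a different embedding.

Three questions remain. The first is whether SK hardness follows from LWE. The second is whether the factor $\ell^2$ in Theorem 4.1 is necessary.

The third concerns embeddings that depend on $J$ or split a logical coupling among several couplers, which our lower bounds do not cover. Splitting can matter. With two-qubit chains and each coupling spread equally over four couplers, the coupling energy is multilinear in the chain averages, so $\lambda^*=0$.

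## Appendix

We use Gaussian and spherical concentration, the semicircle law, and $\|\mathrm{GOE}(m)\|\to2$. We also use the fact that, for $r\le m$, the singular values of an $r\times m$ standard Gaussian matrix w.h.p. lie within $\sqrt r+o(\sqrt m)$ of $\sqrt m$.

### A.1 Proof of Lemma 2.1

Fix a realizable set of $\kappa\ge1$ broken edges. There are at most $N^\kappa$ choices. The set determines $\sigma$ up to flips of whole chains, and it meets at most $\kappa$ chains.

Write $U(J)=\min H_p$. The least energy with this break pattern is $U(J')+2\lambda\kappa$, where $J'$ is $J$ with signs reversed on a fixed set $F$ of at most $\kappa\Delta$ edges.

Given the couplings outside $F$, the function $U(J)-U(J')$ is odd and $2\sqrt{\kappa\Delta}$-Lipschitz in the remaining ones. Hence
$$\Pr[U(J)-U(J')>2\lambda\kappa]\le e^{-\lambda^2\kappa/(2\Delta)}.$$
For $\lambda=2\sqrt{\Delta\log N}$, the total failure probability is at most $\sum_{\kappa\ge1}N^{-\kappa}=o(1)$.

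For the second claim, a cut with $\kappa$ edges has a side with at most $\kappa/\Phi_0$ ports. By Gaussian concentration, the volume of that side exceeds $3\kappa/\Phi_0$ with probability at most $e^{-2\kappa/\Phi_0}\le N^{-2\kappa}$. The same union bound applies. ∎

### A.2 Proof of Lemma 3.1

**Construction.** We use the map of [1]. Let $Y$ have the samples as rows, and let $V=\ker Y$. Draw an independent GOE spectrum. Assign its largest $\dim V$ eigenvalues to a uniformly random orthonormal basis of $V$, and the others to one of $V^\perp$. This defines $W$.

In the null case the eigenbasis is Haar distributed, so $W\sim\mathrm{GOE}(m)$. Permutation invariance in the planted case is immediate. From now on we consider the planted case, and estimates hold w.h.p.

**The spike is almost a top eigenvector.** We have $\|v\|=1+o(1)$. Put $u=v/\|v\|$ and $P=I-uu^\top$. Then $\|Yu\|\le(\delta^2+o(1))\sqrt m$. The restriction of $Y$ to $u^\perp$ is standard Gaussian, and $1-\sqrt{1-\delta}>\delta/2$. Therefore
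$$YY^\top\succeq YPY^\top\succeq(\delta^2m/4)I,$$
and
$$\mathrm{dist}(u,V)^2=(Yu)^\top(YY^\top)^{-1}Yu\le4\delta^2+o(1).$$

Let $M=2I-W$. By the semicircle law, the eigenvalues of $W$ on $V$ are arbitrarily close to $2$ when $\delta$ is small. We may thus fix $\delta$ so that $\|Mu\|\le\rho/6$.

Define $f(s)=(Ps)^\top M(Ps)$. Every sign vector satisfies
$$|s^\top Ms-f(s)|\le3\|Mu\|m\le\rho m/2.$$
Since $x^\top Wx-s^\top Ws=s^\top Ms-x^\top Mx$, it suffices to prove
$$f(s)-f(x)\ge2\rho m. \tag{2}$$

**Rayleigh quotients.** Let $W'$ be the compression of $W$ to $u^\perp$. Given $x$, its law is orthogonally invariant. By interlacing, it obeys the semicircle law and has norm at most $2+o(1)$. Condition on $x$ and on such a spectrum.

For a fixed nonzero $z\in u^\perp$, let $R(z)=z^\top W'z/\|z\|^2$. There are universal constants $c_0,b>0$ such that, for fixed $t>0$ and large $m$,
$$\Pr[|R(z)|>t]\le2e^{-c_0t^2m},\qquad \Pr[R(z)>2-b]\le4^{-m}. \tag{3}$$

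The first bound is spherical concentration, since $\operatorname{tr}W'=o(m)$.

For the second, the lowest $\lceil m/3\rceil$ eigenvalues are negative. So $R(z)>2-b$ forces the projection of $z/\|z\|$ onto their eigenspace to have squared length at most $b$. For a uniform unit vector in dimension $d$ and a subspace of dimension $r>bd$, this has probability at most $(ebd/r)^{r/2}$ [6]. Here that is at most $(3eb)^{m/6}$, and we choose $b$ small.

We have $\langle x,u\rangle=(\sqrt{1-\mu^2}+o(1))\sqrt m$, so $\|Px\|=(\mu+o(1))\sqrt m$. By (3), $R(Px)=o(1)$ and $f(x)\le3\mu^2m$.

Since $f$ is even, assume that $s$ differs from $x$ in $pm$ places, where $\rho\le p\le1/2$. Fix a universal $K>2$ with $b(\sqrt{2K}-2)^2\ge4$.

**Case 1: $p\ge K\mu^2$.** The distance from $s$ to the line $\mathbb Rx$ is $2\sqrt{p(1-p)m}\ge\sqrt{2pm}$. The distance from $u$ to that line is $\mu+o(1)$. Hence
$$\|Ps\|\ge(\sqrt{2K}-2)\mu\sqrt m.$$
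A union bound in (3) over all $2^m$ sign vectors gives $f(s)\ge b\|Ps\|^2\ge4\mu^2m$. Since $\mu^2\ge2\rho$, (2) follows.

**Case 2: $\rho\le p<K\mu^2$.** Put $h=s-x$, so that $\|h\|^2=4pm$. Then
$$f(s)-f(x)=2\big(\|Ps\|^2-\|Px\|^2\big)-(Ph)^\top W'Ph-2\langle W'Px,h\rangle. \tag{4}$$
We bound the three terms uniformly in $s$.

For small $\mu$, every $\sqrt m\,x_ju_j$ lies in $[0.9,1.1]$. Thus $t=-\langle h,u\rangle$ lies in $[1.8p\sqrt m,\,2.2p\sqrt m]$, and
$$\|Ps\|^2-\|Px\|^2=t\,(2\langle x,u\rangle-t)\ge3pm.$$

Next, there are at most $\exp(mK\mu^2\log(e/(K\mu^2)))$ choices of $h$. For small $\mu$, (3) gives $R(Ph)\le1/4$ for all of them. So $(Ph)^\top W'Ph\le pm$.

Finally, write $W'Px=R(Px)Px+z$. The first summand contributes $o(m)$ to (4). We have $\|z\|\le3\mu\sqrt m$. By orthogonal invariance, the direction of $z$ is uniform in $\{u,Px\}^\perp$. The spherical cap bound gives
$$\Pr\big[|\langle z,h\rangle|>pm/2\big]\le2\exp\Big(-\frac{(m-2)p}{288\mu^2}\Big).$$
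For each $p\ge\rho$, the number of choices of $h$ is at most
$$\exp\big(pm\log(e/\rho)\big)=\exp\big(pm(1+\mu^{-7/4})\big).$$
For small $\mu$, the union bound over $h$ and $p$ tends to zero.

Hence (4) is at least $6pm-pm-pm-o(m)\ge2\rho m$. ∎

### A.3 Proof of Theorem 3.2

Fix a sufficiently small universal $\mu$, and take $\rho$ and $\delta$ from Lemma 3.1. Label the logical spins $0,\dots,m$ so that a cut $(S,\bar S)$ of $C_0$ attains $1/\Phi_0$, with $S$ the side with fewer ports.

Let this cut have $\kappa$ edges. Put $T=\{j:p_{0j}\in S\}$, $T^c=\{1,\dots,m\}\setminus T$ and $t=|T|$. Then $t\le m/2$ and $t/\kappa=1/\Phi_0$, so $t\to\infty$. Set $\tau_j=-1$ on $T$ and $\tau_j=1$ on $T^c$.

**Reduction.** Build $W$ from the samples. Independently draw standard Gaussians $g_j$ and signs $\epsilon_j$ of mean $1/2$. For distinct $i,j\ge1$, set
$$w_j=\tau_j\epsilon_j\operatorname{sign}(g_j),\qquad J_{0j}=-g_j,\qquad J_{ij}=-\sqrt m\,w_iw_jW_{ij}.$$
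In the null case, $(w_iw_jW_{ij})$ is a GOE matrix independent of $g$. So $J$ is exactly an SK instance.

**Gain from a break.** Consider the planted case. By global flip symmetry, fix spin $0$ to $+1$, and write spin $j$ as $w_js_j$. Put
$$a_j=\epsilon_j|g_j|,\qquad Q(s)=\tfrac{\sqrt m}{2}\,(s^\top Ws-\operatorname{tr}W).$$
Then $H_p=-Q(s)-\sum_j\tau_ja_js_j$. Let $s^\circ$ be its almost surely unique minimizer.

Starting from this state, flipping $S$ lowers the coupling energy by $2\sum_Ta_js_j^\circ$. Flipping $\bar S$ instead lowers it by $-2\sum_{T^c}a_js_j^\circ$. Either move costs $2\lambda\kappa$, so
$$\kappa\lambda^*\ge\max\Big\{\sum_{T}a_js_j^\circ,\ -\sum_{T^c}a_js_j^\circ\Big\}. \tag{5}$$

**Locating the ground state.** Let $\eta=\operatorname{sign}\langle s^\circ,x\rangle$, with $\eta=1$ in a tie, and let $Z=\{j:s_j^\circ\ne\eta x_j\}$. The linear term of $H_p$ is $O(m)$, while Lemma 3.1 gives a gap of $\rho m^{3/2}/2$ in $Q$. Hence w.h.p. $|Z|\le\rho m$.

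Let $\theta=\mu^{3/2}$. We claim that w.h.p.
$$|Z\cap U|\le\theta|U|\qquad\text{for }U=T\text{ and }U=T^c. \tag{6}$$
For $T^c$, this follows from $|T^c|\ge m/2$ and $2\rho\le\theta$.

The set $T$ may be small, so we change measure. The set $Z$ is a function of $(W,x)$ and of the independent vector $y=(\tau_ja_j)_j$. Let $\Pr_0$ be the law in which $y=(a_j)_j$ instead. The densities of $a_j$ and $-a_j$ differ by a factor of at most $3$, so $\Pr\le3^t\Pr_0$.

Under $\Pr_0$, the law of $Z$ is permutation invariant. Given its size, $Z$ is therefore a uniform subset. A union bound over subsets of $T$ gives
$$\Pr\big[|Z|\le\rho m,\ |Z\cap T|>\theta t\big]\le3^t2^t\rho^{\theta t}=\big(6e^{-\mu^{-1/4}}\big)^t=o(1).$$
This proves (6).

**The test.** The $a_j$ are independent of $x$ and have mean $1/\sqrt{2\pi}$. For either choice of $U$, w.h.p.
$$\sum_Ua_jx_j=\Big(\frac{\mu}{\sqrt{2\pi}}+o(1)\Big)|U|,\qquad\sum_Ua_j^4\le4|U|.$$
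By Hölder's inequality and (6), $\sum_{Z\cap U}|a_j|\le\sqrt2\,\mu^{9/8}|U|$. For small $\mu$, it follows that
$$\eta\sum_Ua_js_j^\circ\ge\Big(\frac{\mu}{\sqrt{2\pi}}-2\sqrt2\,\mu^{9/8}-o(1)\Big)|U|\ge\frac{\mu t}{3}.$$
Whichever sign $\eta$ has, (5) yields $\lambda^*\ge\mu/(3\Phi_0)$.

Take $c=\mu/10$. Every certifier then outputs more than $3c/\Phi_0$ w.h.p. in the planted case. One that outputs at most $3c/\Phi_0$ w.h.p. on SK instances would contradict W. The statement about $\Phi$ follows from Lemma 2.1. ∎

### A.4 Proof of Corollary 3.3

The upper bounds follow from Lemma 2.1 and (1).

Let $\lambda\ge0$ bound the strengths chosen by a safe rule. Its biases contribute nothing to consistent states. For a ground state $\sigma$ of $H_e^\lambda$, they contribute at most zero to one of $\sigma$ and $-\sigma$. Weakening chain edges can only lower the break penalty.

The rule's Hamiltonian therefore has deficit at least $D(J,\lambda)$, and safety forces $\lambda\ge\lambda^*$. So its largest strength is a strength certifier. Apply Theorem 3.2 with $1/\Phi_0\ge\alpha(n-1)$. ∎

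### A.5 Proof of Theorem 4.1

Fix $\sigma$ with $k$ broken edges. Put $s_i=\sigma(c(C_i))$ and $z_0=s$. For a level-$a$ piece $X$ with parent $X'$, put
$$z_a(X)=\sigma(c(X))-\sigma(c(X')).$$
Each qubit is the centroid of exactly one piece, so telescoping gives $\sigma=\sum_{a=0}^\ell E_az_a$.

If $z_a(X)\ne0$, the path from $c(X')$ to $c(X)$ contains a broken edge. That path uses only the edge entering $X$ and edges inside $X$. These paths are thus edge-disjoint within each level, and $\|z_a\|^2\le4k$ for $a\ge1$.

Expand $\sigma^\top\hat J\sigma$ by levels. The $(0,0)$ term is $H_p(s)$, so
$$|\sigma^\top\hat J\sigma-H_p(s)|\le4\Lambda\ell\sqrt{nk}+4\Lambda\ell^2k.$$
For $\lambda>4\Lambda\ell^2$, this gives
$$H_e^\lambda(\sigma)\ge H_p(s)+\lambda k-4\Lambda\ell\sqrt{nk}\ge H_p(s)-\frac{4\Lambda^2\ell^2n}{\lambda}. \tag{7}$$
This proves the deficit bound.

If $\sigma$ is a ground state, then $H_e^\lambda(\sigma)\le\min H_p\le H_p(s)$. The first inequality in (7) then bounds $k$, and the second bounds $H_p(s)-\min H_p$.

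It remains to estimate $\Lambda$. Each entry of $E_a^\top\hat JE_b$ is zero or a single $J_{ij}$, and no coupling occurs twice. Each row and column has at most $\Delta$ nonzero entries, and both dimensions are at most $N$. By [2], such a matrix of independent standard Gaussians has expected norm $O(\sqrt\Delta+\sqrt{\log N})$. Gaussian concentration and a union bound over the $(\ell+1)^2$ matrices finish the proof. ∎

### A.6 Proof of Theorem 4.2

Put $\nu=\mu\sqrt{2/\pi}$. Choose $\mu$ small enough for Lemma 3.1 and for $8\sqrt\rho\le\alpha\nu/4$. Set
$$c_1=\frac{\alpha\nu}{2},\qquad c_\alpha=\frac{c_1^2}{13},\qquad B=\Big\lfloor\Big(\frac{c_1n}{4\lambda}\Big)^2\Big\rfloor,\qquad m=n-B.$$
Then $1\le B=o(n)$.

Choose $B$ special spins, indexed by $i$, and index the other $m$ spins by $j$. Label the two sides of the balanced edge of each special chain by $\pm1$. Let $\tau_{ij}$ be the label of $p_{ij}$. For large $n$, we have $|\sum_j\tau_{ij}|\le(1-\alpha)m$.

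**Reduction.** Build $W$ and draw independent standard Gaussians $g_{ij}$. Set
$$w_j=\operatorname{sign}\sum_i\tau_{ij}g_{ij},\qquad J_{ij}=-g_{ij},\qquad J_{jj'}=-\sqrt m\,w_jw_{j'}W_{jj'}.$$
Use fresh Gaussians between special spins. In the null case, $J$ is an SK instance.

**Planted case.** Define $G_{ij}=g_{ij}w_j$ and $\tilde G_{ij}=\tau_{ij}G_{ij}$. Each matrix is a standard Gaussian matrix times a diagonal sign matrix. So w.h.p. both have norm at most $2\sqrt m$.

By symmetry in $i$, $\mathbb E[\tilde G_{ij}x_j]=\nu/\sqrt B$. Each coordinate of $Gx$ or $\tilde Gx$ is a sum of $m$ independent terms of variance at most $1$. The expected $\ell_1$ distance of either vector from its mean is thus at most $B\sqrt m=o(m\sqrt B)$. Hence w.h.p.
$$\mathbf 1^\top\tilde Gx\ge(\nu-o(1))m\sqrt B,\qquad\|Gx\|_1\le((1-\alpha)\nu+o(1))m\sqrt B. \tag{8}$$

The couplings between special spins contribute $o(m\sqrt B)$ w.h.p., uniformly over consistent states. Indeed, a maximum of $2^B$ absolute Gaussians of variance at most $B^2$ has mean $O(B^{3/2})$. The same bound holds for the single state in which each special chain takes its side labels.

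Write the nonspecial part of a logical ground state as $(w_js_j^\circ)_j$. All terms involving special spins total $O(m\sqrt B)=o(m^{3/2})$. By Lemma 3.1, after a global flip, $s^\circ$ differs from $x$ in at most $\rho m$ places. Replacing $x$ by $s^\circ$ therefore changes each left-hand side of (8) by at most
$$\sqrt B\cdot2\sqrt m\cdot2\sqrt{\rho m}=4\sqrt\rho\,m\sqrt B.$$

With $Q$ as in A.3,
$$\min H_p\ge-Q(s^\circ)-\|Gs^\circ\|_1-o(m\sqrt B).$$
Now keep the nonspecial spins and give each special chain its side labels. This breaks $B$ edges, so
$$\min H_e^\lambda\le-Q(s^\circ)-\mathbf 1^\top\tilde Gs^\circ+2\lambda B+o(m\sqrt B).$$
Subtracting gives $D\ge(\alpha\nu-8\sqrt\rho-o(1))m\sqrt B-2\lambda B$. Since $c_1n/(6\lambda)\le\sqrt B\le c_1n/(4\lambda)$, w.h.p.
$$D\ge c_1n\sqrt B-2\lambda B\ge\frac{c_1^2n^2}{12\lambda}>\frac{c_\alpha n^2}{\lambda}.$$
Comparing the certifier's output with $c_\alpha n^2/\lambda$ would therefore contradict W. ∎

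### A.7 Proof of Theorem 5.1

The bound on $\lambda^*$ is Lemma 2.1. Let hub $0$ have a balanced chain, and let $\tau_j=\pm1$ record the side to which leaf $j$ is attached. Then $|\sum_j\tau_j|\le(1-2\alpha)\Delta$. Put $\gamma=\sqrt{\log\Delta}$ and $\omega=2\pi\gamma$.

**Reduction.** Take $\Delta$ samples $(a_j,b_j)$. Draw $\xi_j\sim N(0,I_d)$ conditioned on
$$\lfloor q\gamma\xi_j\rfloor\equiv a_j\pmod q$$
coordinatewise. Draw a sign $\zeta_j$ of mean $\sin(2\pi b_j/q)$, and an independent $g_j\sim|N(0,1)|$. Couple leaf $j$ to hubs $1,\dots,d$ by the entries of $\xi_j$, and to hub $0$ by $\tau_j\zeta_jg_j$.

For a standard Gaussian $\xi$, Poisson summation shows that the density of $\gamma\xi\bmod1$ is $1+O(\Delta^{-2\pi^2})$. Up to total variation $o(1)$, we may therefore take the $\xi_j$ to be independent standard Gaussian vectors and define $a_j$ from them.

For uniform samples, the $\zeta_j$ are independent fair signs, so $J$ is a random instance. For LWE samples, condition on the secret $x$. Then
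$$b_j/q\equiv\gamma\langle\xi_j,x\rangle+O\big((d+|e_j|)/q\big)\pmod1,$$
and hence
$$\mathbb E[\zeta_j\mid\xi_j]=\sin(\omega\langle\xi_j,x\rangle)+O(d^{-3}). \tag{9}$$

**Gain from a break.** Optimize over the leaves, first with hub $0$ fixed to $+1$ and then with its chain broken according to $\tau$. With $s$ ranging over $\{\pm1\}^d$, this gives
$$D+2\lambda\ge\max_s\sum_j|\langle\xi_j,s\rangle+\zeta_jg_j|-\max_s\sum_j|\langle\xi_j,s\rangle+\tau_j\zeta_jg_j|. \tag{10}$$

For real $y$, a sign $\zeta$ and $g\ge0$,
$$|y+\zeta g|=\max(|y|,g)+\zeta\operatorname{sign}(y)\min(|y|,g).$$
Define
$$F(y)=\int_0^y\Pr[g_1>|t|]\,dt,\qquad\psi(s)=\mathbb E[\zeta_1F(\langle\xi_1,s\rangle)].$$
The two sums in (10) have means $\Delta m_0+\Delta\psi(s)$ and $\Delta m_0+(\sum_j\tau_j)\psi(s)$, where $m_0$ does not depend on $s$.

The summands are independent and have subgaussian norm $O(\sqrt d)$. By a union bound over $s$, w.h.p. all these sums are within $O(d\sqrt\Delta)$ of their means. Since $\psi$ is odd, $\max\psi=\max|\psi|$. Taking $\lambda=\lambda^*$ in (10) gives
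$$\lambda^*\ge\alpha\Delta\max_s\psi(s)-O(d\sqrt\Delta). \tag{11}$$

**Correlation at the secret.** Let $\varphi$ be the $N(0,d)$ density. By (9) and integration by parts,
$$\psi(x)=\frac1\omega\int\cos(\omega y)\,(F'\varphi+F\varphi')\,dy+O(d^{-3}).$$
A second integration by parts bounds the $F\varphi'$ contribution by
$$\omega^{-2}\big(\|F'\|_1\|\varphi'\|_\infty+\|F\|_\infty\|\varphi''\|_1\big)=O(1/d).$$
For the other contribution, use $\varphi(y)=(2\pi d)^{-1/2}(1+O(y^2/d))$ and
$$\int\cos(\omega y)F'(y)\,dy=\frac2\omega\,\mathbb E\sin(\omega g_1)=\frac{2\sqrt{2/\pi}+o(1)}{\omega^2}.$$
The last equality follows by integrating by parts against the half-normal density. Since $\omega^6=o(d)$, we obtain
$$\psi(x)=\frac{2/\pi+o(1)}{\omega^3\sqrt d}.$$

The first term of (11) is therefore at least $\Delta^{1-\varepsilon/2-o(1)}$. The second is $O(\Delta^{1/2+\varepsilon})=O(\Delta^{1-\varepsilon})$. Thus every certifier outputs more than $\Delta^{1-\varepsilon}$ w.h.p. on the instances built from LWE samples. By L, an efficient certifier must do the same on random instances. ∎
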